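# Reward-Rate-Optimal Identification Among Many Hypotheses Under a Geometric Deadline

Claude

*Autonomous unpublished manuscript*

**Abstract.** A subject who must identify one of $m$ hypotheses before a random deadline has a reward-rate-optimal policy, but that policy is known only through a dynamic program on the $(m-1)$-dimensional simplex. We solve the problem asymptotically as $m\to\infty$ for a fixed geometric deadline. We assume that the likelihood ratios against a reference density have a common law satisfying moment and nonlattice conditions, that they are weakly correlated, and that no hypothesis dominates at the outset. The answer is a power rule: raise the reward-weighted posterior probabilities to an explicit power $\theta>1$, normalize them, and stop when one reaches an explicit threshold. Neither the power nor the threshold depends on $m$ or on the prior. This rule attains the maximum reward rate asymptotically, and every exactly optimal rule earns all but a vanishing share of its reward on trials where the two agree. The maximum rate is asymptotic to an explicit constant times the $\theta$-norm of the reward-weighted prior. For pairwise independent likelihood ratios with equal priors and rewards, we obtain two further results. First, every constant or collapsing threshold on the largest posterior probability earns a vanishing fraction of the maximum rate. Second, bounds valid for every $m$ give a form of Hick's law whose slope is the reciprocal of a Rényi divergence.

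**Key words.** reward-rate maximization, sequential multihypothesis testing, stochastic deadline, optimal stopping, Hick's law, Rényi divergence

**AMS subject classifications.** 62L15, 62C10, 60G40, 60G70

## 1. Introduction

Recognizing a word, locating a target, and selecting a movement are all choices among many alternatives, made from noisy evidence and against the clock. For two alternatives and a linear cost of time, the best policy is to wait until confidence reaches a threshold. For more alternatives the optimal acceptance regions have long been known to be convex [2], but their shapes are in general unknown. Models of choice therefore often retain a confidence threshold, and it matters how much is lost by doing so.

Dayanik and Yu [10] raised this concern for the reward-rate criterion. In their model a subject observes i.i.d. variables $X_1,X_2,\ldots$ with density $f_M$, where $M\in\{1,\ldots,m\}$ has prior distribution $\pi$. She stops at time $\tau$ and makes a choice $\mu$, which takes $T_0\ge1$ further periods to register. A correct choice of $j$ pays $r_j$ if it registers before an independent geometric deadline $\Theta$ with parameter $p$. The objective is

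$$V:=\sup_{(\tau,\mu)}V(\tau,\mu),\qquad V(\tau,\mu):=\frac{\mathbb E\big[r_M1_{\{\mu=M,\ \tau+T_0<\Theta\}}\big]}{\mathbb E[(\tau+T_0)\wedge\Theta]}.$$

They proved that the supremum is attained by the solution of a Bayes-risk problem whose sampling cost is $V$, and they computed it for $m=2$. They also pointed out that a convenient class of policies may miss the optimum. What the optimum looks like for large $m$ was left open.

Existing results address other regimes. The multihypothesis sequential probability ratio test (MSPRT) stops when a posterior probability reaches a fixed level. It is asymptotically optimal for fixed $m$ as the error probabilities vanish [4, 11]. Hick's law [14], the logarithmic growth of decision time with $m$, has been derived for such tests and for race models at prescribed accuracy [18, 20]. Tajima et al. [19] exhibit nonlinear optimal boundaries for several alternatives and approximate them with a neural circuit. Wang [21] reduces the dimension for low-rank exponential families. Ke et al. [15] bound the free boundary of a many-alternative Brownian search problem. Stochastic deadlines are treated for two hypotheses in [6, 13]. Simulation schemes such as [8] approximate high-dimensional stopping problems without describing their stopping regions.

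Our goal is to find the optimal rule when $m$ is large. Suppose that each likelihood ratio $f_j/f_0$ has, under a reference density $f_0$, the law of one fixed variable $L$. Let $\theta>1$ solve $\mathbb E_0[((1-p)L)^\theta]=1$, and let $\Pi_n$ be the posterior distribution. The *power rule* stops at the first $n$ at which

$$\big(r_j\Pi_n^{(j)}\big)^\theta\ \ge\ A\sum_{k\ne j}\big(r_k\Pi_n^{(k)}\big)^\theta\quad\text{for some }j,$$

and chooses the hypothesis with the largest $r_j\Pi_n^{(j)}$. Theorem 6 assumes moment, nonlattice, and weak-overlap conditions, stated as (A1)–(A3) below. It shows that, for fixed $p$ and $m\to\infty$, this rule is asymptotically optimal and essentially unique, and that

$$V\sim K\,p(1-p)^{T_0}\Big(\sum_j(r_j\pi_j)^\theta\Big)^{1/\theta}.$$

The constants $A$ and $K$ come from a single one-dimensional random walk. The rule is a divisive normalization, in the sense of [7], whose exponent is set by the deadline. The dependence of the optimal stopping region on the prior, emphasized in [10], is thus asymptotically immaterial under these conditions.

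Under the same conditions, an optimal subject draws from hypothesis $j$ a share of her reward proportional to $(r_j\pi_j)^\theta$, in the sense of Corollary 7. For pairwise independent likelihood ratios with equal priors and rewards, the MSPRT, fixed-sample tests, and collapsing confidence thresholds all earn $o(V)$, however they are tuned (Proposition 8).

With $p$ fixed and $m$ large, rewarded trials are rare, so these results concern severe time pressure. Proposition 9 and Corollary 10 treat finite $m$ and long deadlines, for equal priors and rewards and under a stronger correlation condition.

Several ingredients have precedents. The one-dimensional stopping formula in section 2.2 is due to Darling, Liggett, and Taylor [9]. The limiting problem resembles the stopping of heavy-tailed independent offers studied by Kennedy and Kertz [16]. Our overlap condition is modeled on Berman's condition for Gaussian extremes [5]. Baer [3] connected a geometric deadline with Rényi entropy for noiseless codes, and the Hölder argument in section 3.3 is of the type used by Arimoto [1].

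In section 2 we isolate an optimal stopping problem for $m$ martingales and solve it asymptotically. In section 3 we return to the reward rate and derive the consequences. Section 4 gives examples.

## 2. Testing many hypotheses: The optimal stopping problem

In this section we study the expected reward of a single trial. We show that

- a change of measure turns it into a concave power of the largest of $m$ martingales (section 2.1);
- the choice between one martingale and a fixed fallback has an explicit solution (section 2.2);
- the martingales become large one at a time (section 2.3);
- these facts determine the limiting value and the stopping rule (section 2.4).

### 2.1. Expected reward as optimal stopping

Let $\beta=1-p\in(0,1)$, let $T_0\ge1$ be an integer, and let all $\pi_j$ and $r_j$ be positive. Decisions made after the deadline have no effect. We may therefore take $\tau\le\infty$ to be a stopping time of $\mathcal F_n=\sigma(X_1,\ldots,X_n)$ and $\mu$ to be $\mathcal F_\tau$-measurable.

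Let $f_0$ be a density equivalent to each $f_j$, and let $\mathbb P_0$ make the observations i.i.d. with density $f_0$. Put

$$L_n^{(j)}=\prod_{i=1}^n\frac{f_j(X_i)}{f_0(X_i)},\qquad W_n=\sum_j\pi_jL_n^{(j)}.$$

Then $W_n$ is the density of $\mathbb P$ with respect to $\mathbb P_0$ on $\mathcal F_n$. The observation space, densities, prior, and rewards may all vary with $m$. Unless stated otherwise, $p$ and $T_0$ are fixed and limits are taken as $m\to\infty$. The following assumption is in force throughout.

**(A1)** Under $\mathbb P_0$, every $L_1^{(j)}$ has the law of a variable $L$ that does not depend on $m$. All positive moments of $L$ are finite, and $\mathbb P_0\{\beta L>1\}>0$.

The last requirement excludes only a trivial case, since guessing at time zero is optimal if $\beta L\le1$ a.s. By strict convexity there is a unique $\theta>1$ with $\mathbb E_0(\beta L)^\theta=1$. Define

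$$a=1/\theta,\qquad \zeta=\theta\log(\beta L),\qquad \kappa=\mathbb E_0[\zeta e^\zeta]>0.$$

**(A2)** The law of $\zeta$ is nonarithmetic, that is, it is not concentrated on $d\mathbb Z$ for any $d>0$.

Let $\|r\pi\|_\theta=(\sum_j(r_j\pi_j)^\theta)^a$, and set

$$z_j=\frac{(r_j\pi_j)^\theta}{\|r\pi\|_\theta^\theta},\qquad Z_n^{(j)}=z_j\big(\beta^nL_n^{(j)}\big)^\theta,\qquad S_n=\sum_jZ_n^{(j)},\qquad Y_n=\max_j\big(Z_n^{(j)}\big)^a.$$

Each $Z^{(j)}$ is a $\mathbb P_0$-martingale that tends to $Z_\infty^{(j)}:=0$, and $S_0=1$. Integrating out the deadline and changing measure gives

$$V(\tau,\mu)=p\beta^{T_0}\|r\pi\|_\theta\,\frac{\mathbb E_0\big(Z_\tau^{(\mu)}\big)^a}{1-\beta^{T_0}\mathbb E\beta^\tau}.\tag{1}$$

For $b>0$, the *power rule with odds $b$* is

$$\tau_b=\inf\Big\{n\ge0:\ \max_jZ_n^{(j)}\ge\frac b{1+b}S_n\Big\},\qquad \mu_b=\arg\max_jZ_{\tau_b}^{(j)},$$

with ties broken by index. Since $Z_n^{(j)}$ is proportional in $j$ to $(r_j\Pi_n^{(j)})^\theta$, this is the rule of the introduction when $b=A$.

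To measure the overlap of two hypotheses $j\ne k$, let

$$\lambda_{jk}=\max\Big\{\lambda\in[\tfrac12,1]:\ \mathbb E_0\big(\beta^2L_1^{(j)}L_1^{(k)}\big)^{\theta\lambda}\le1\Big\}.$$

The value $1/2$ is admissible by the Cauchy–Schwarz inequality, and $(Z^{(j)}Z^{(k)})^{\lambda_{jk}}$ is a $\mathbb P_0$-supermartingale. Put

$$\Delta=\max_jz_j+\sum_{j\ne k}\big[(z_jz_k)^{\lambda_{jk}}-z_jz_k\big],\qquad \Delta'=\sum_{j,k}\pi_j\pi_k\,\mathrm{Cov}_0\big(L_1^{(j)},L_1^{(k)}\big)^+.$$

**(A3)** $\Delta\to0$ and $\Delta'\to0$.

If the $L_1^{(j)}$ are pairwise independent under $\mathbb P_0$, then (A3) says exactly that $\max_jz_j\to0$ and $\max_j\pi_j\to0$.

We next record some facts about a single walk $Z_n=x\exp(\zeta_1+\cdots+\zeta_n)$ whose steps are distributed as $\zeta$. Let $\mathbb Q$ tilt each step by $e^\zeta$, so that $\log Z_n$ has drift $\kappa$. For a stopping time $\sigma$ and an $\mathcal F_\sigma$-measurable $F\ge0$,

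$$\mathbb E_0[Z_\sigma F;\ \sigma<\infty]=x\,\mathbb E_{\mathbb Q}[F;\ \sigma<\infty].\tag{2}$$

Let $U=\sup_{n\ge0}Z_n/x$. We use three classical results.

*Cramér's estimate* [12, Chapter XII]. We have $\mathbb P_0\{U>s\}\le1/s$. Under (A2), $s\,\mathbb P_0\{U>s\}\to C\in(0,1]$ as $s\to\infty$.

*Blackwell's renewal theorem* [12, Chapter XI]. Under (A2), the $\mathbb Q$-expected number of visits of $\log(Z_n/x)$ to $[y,y+t]$ tends to $t/\kappa$ as $y\to\infty$.

*Lorden's inequality* [17]. If $\sigma$ is the first time that $Z$ exceeds a level $y\ge x$, then the overshoot $\chi=\log(Z_\sigma/y)$ satisfies

$$\mathbb E_{\mathbb Q}\chi^2\le\ell^2:=\frac{4\,\mathbb E_{\mathbb Q}(\zeta^+)^3}{3\kappa}.\tag{3}$$

Under (A2), our two constants are

$$A=\frac C{1-a},\qquad K=\frac{A^a}{\mathbb E_0U^a}.\tag{4}$$

Two elementary estimates will also be needed. First, Hölder's inequality and $\mathbb E_0S_\tau\le1$ give, for every stopping time $\tau$ and event $\mathcal E$,

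$$\mathbb E_0[Y_\tau;\mathcal E]\le\mathbb P_0(\mathcal E)^{1-a}.\tag{5}$$

Second, if $\max_jz_j\to0$, then

$$\sup_n\mathbb P_0\big\{\max_jZ_n^{(j)}>\delta\big\}\to0\quad\text{for every }\delta>0.\tag{6}$$

Indeed, by (2) this probability is at most $\Lambda^{-1}+\delta^{-1}\max_j\mathbb Q\{\delta<Z_n^{(j)}\le\Lambda\}$ for any $\Lambda>\delta$. The last probability is uniformly small for large $n$ by the central limit theorem. For bounded $n$ it tends to zero because the starting points do.

### 2.2. One hypothesis against a fallback

Assume (A2). We will see that a collection of small martingales of total mass $u$ is worth $Ku^a$. For $x\ge0$ and $u>0$, the extra value of a further martingale at level $x$, and the loss from delaying it by one step, are

$$v(x,u)=\frac{\mathbb E_0\big((xU)^a-(Au)^a\big)^+}{\mathbb E_0U^a},\qquad g(x,u)=v(x,u)-\mathbb E_0v(xe^\zeta,u).$$

Parts (a) and (b) below verify the formula of [9] in this notation.

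**Proposition 1.** *Under* (A2)*, the function $v$ is continuous and has the following properties.*

(a) *$Ku^a+v(x,u)\ge x^a$, with equality if and only if $x\ge Au$.*

(b) *$g\ge0$, and $g(x,u)=0$ for $x\le Au$. For every $\gamma>0$ there is $c_\gamma>0$ such that $g(x,u)\ge c_\gamma u^a$ for $x\ge(1+\gamma)Au$.*

(c) *$v(x,u)\le\min\{x^a,\ cxu^{a-1}\}$ for a constant $c$, and $v(x,u)/(xu^{a-1})\to aK$ as $x/u\to0$.*

*Proof.* Continuity follows from dominated convergence. The variable $U$ has the law of $1\vee U'$, where $U'$ is $e^\zeta$ times an independent copy of $U$. Since the walk has negative drift, $\mathbb P_0\{U'<1\}>0$.

(a) By (4), $Ku^a+v(x,u)=\mathbb E_0(xU\vee Au)^a/\mathbb E_0U^a$. This is at least $x^a$, with equality exactly when $xU\ge Au$ a.s. Since $U\ge1$ and $\mathbb P_0\{U=1\}>0$, that means $x\ge Au$.

(b) With $F(s)=((xs)^a-(Au)^a)^+$, we have

$$g(x,u)\,\mathbb E_0U^a=\mathbb E_0[F(1)-F(U');\ U'<1].$$

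This is nonnegative, and it vanishes if $F(1)=0$. For $x\ge(1+\gamma)Au$, the integrand is at least $(Au)^a\min\{(1+\gamma)^a-1,\ 1-(U')^a\}$.

(c) The bound $v\le x^a$ is immediate. For the remaining claims, write

$$v(x,u)\,\mathbb E_0U^a=\int_{Au}^\infty as^{a-1}\,\mathbb P_0\{U>s/x\}\,ds.$$

By Cramér's estimate, the integral is at most $ax(Au)^{a-1}/(1-a)$ and is asymptotic to $C$ times this bound. Now use (4). ∎

The limit in (c) says that a small mass $x$ adds $x$ times the derivative of $Ku^a$. This consistency requirement is what determines $A$.

### 2.3. Hypotheses compete one at a time

We first show that two of the martingales are unlikely ever to be large together.

**Proposition 2.** *If $\Delta\to0$, then for every $\delta\in(0,1)$,*

$$\mathbb P_0\big\{Z_n^{(j)}\wedge Z_n^{(k)}>\delta\ \text{ for some }n\text{ and some }j\ne k\big\}\to0.$$

*Proof.* (a) We begin with an estimate for two walks. Fix $\Lambda>1$. Consider any pair $(\zeta,\zeta')$ whose two marginals have the law of $\zeta$, and any $\lambda\in[3/4,1]$ with $\Gamma:=\mathbb E_0e^{\lambda(\zeta+\zeta')}\le1$. Let $(Z,Z')$ start at $(x,x')$ and have i.i.d. logarithmic steps with this joint law. Let $\sigma$ be its entrance time to $[\delta,\Lambda]^2$. We claim that

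$$\mathbb P_0\{\sigma<\infty\}=o\big((xx')^\lambda\big)\quad\text{as }xx'\to0,\tag{7}$$

uniformly over the joint law and $\lambda$.

Suppose that the ratio of the two sides stays away from zero along some sequence. Pass to a subsequence on which $\lambda$ and the joint law converge. Let $\widetilde{\mathbb Q}$ tilt each step by $e^{\lambda(\zeta+\zeta')}/\Gamma$. The moment assumption in (A1) gives uniform integrability, so $\Gamma$ and all $\widetilde{\mathbb Q}$-moments of a step converge to those of the limiting law. A change of measure gives

$$\mathbb P_0\{\sigma<\infty\}\le\delta^{-2}(xx')^\lambda\,\mathbb E_{\widetilde{\mathbb Q}}[\Gamma^\sigma;\ \sigma<\infty].$$

Since $\sigma\to\infty$ in probability, we must have $\Gamma\to1$. To reach a contradiction it remains to show that $\widetilde{\mathbb Q}\{\sigma<\infty\}\to0$.

Let $(d,d')$ be the mean step under $\widetilde{\mathbb Q}$. For the limiting law, the convex function $t\mapsto\mathbb E_0e^{t(\zeta+\zeta')}$ equals $1$ at $\lambda$ and is at most $\mathbb E_0e^{\zeta/2}<1$ at $1/4$. Hence $d+d'$ has a positive limit.

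The centered variable $d'\zeta-d\zeta'$ has a positive limiting variance. Otherwise $\zeta$ and $\zeta'$ would be proportional in the limit. Their marginals are equal and nondegenerate, so $\zeta'=\pm\zeta$. The minus sign contradicts $d+d'>0$. The plus sign gives $\Gamma=\mathbb E_0e^{2\lambda\zeta}>1$.

Let $H_n$ be the walk with steps $d'\zeta-d\zeta'$, and put $n_0=\lfloor\log(1/(xx'))/(d+d')\rfloor$, which tends to infinity. On $\{\sigma<\infty\}$, the value $\log(Z_\sigma Z'_\sigma)$ is bounded and $H_\sigma$ lies in a deterministic interval of bounded length. Fix $\gamma\in(0,1)$. Then the following hold under $\widetilde{\mathbb Q}$.

- The probability of $\{\sigma<\infty,\ |\sigma-n_0|>\gamma n_0\}$ tends to zero. This follows from the strong law, which holds uniformly because fourth moments are bounded.
- By Kolmogorov's inequality, $|H_n-H_{n_0}|\le\gamma^{1/3}\sqrt{n_0}$ for all $|n-n_0|\le\gamma n_0$, except with probability $O(\gamma^{1/3})$.
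- By Lyapunov's central limit theorem, $H_{n_0}$ falls in a given interval of length $2\gamma^{1/3}\sqrt{n_0}+O(1)$ with probability $O(\gamma^{1/3})+o(1)$.

Thus $\limsup\widetilde{\mathbb Q}\{\sigma<\infty\}=O(\gamma^{1/3})$ for every $\gamma$, which proves (7).

(b) The event $\{\sup_nS_n>\Lambda\}$ has probability at most $1/\Lambda$. Off this event, the pairs with $\lambda_{jk}\ge3/4$ contribute $o(1)(1+\Delta)$ in total, by (7).

For any other pair, the supermartingale maximal inequality gives the bound $\delta^{-2}(z_jz_k)^{\lambda_{jk}}$. For large $m$, such pairs satisfy $z_jz_k\le\frac12(z_jz_k)^{\lambda_{jk}}$, so they contribute at most $2\Delta/\delta^2$. Let $m\to\infty$ and then $\Lambda\to\infty$. ∎

Now fix a small $\delta$, and take $m$ so large that all $z_j\le\delta$. Say that hypothesis $j$ *enters* at time

$$\nu_j=\inf\{n:\ Z_n^{(j)}>\delta\},\qquad\text{with mass}\quad\xi_j=Z^{(j)}_{\nu_j}1_{\{\nu_j<\infty\}}.$$

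Order the hypotheses that enter by their entry times, breaking ties by index. Let $u^{(j)}$ be one minus the total mass of the entrants up to and including $j$. It is $\mathcal F_{\nu_j}$-measurable.

At time $n$, call the latest entrant *active*, and denote its current value by $Z_n^*$, with $Z_n^*=0$ before the first entry. Let $R_n$ be the sum of the current values of all earlier entrants. Put

$$u_n=1-\sum_{j:\nu_j\le n}\xi_j,\qquad \bar S_n=\sum_jZ^{(j)}_{n\wedge\nu_j}.$$

For $n=\infty$, sums over $\nu_j\le n$ are understood to run over the finite $\nu_j$. If $j$ is active, then $u_n=u^{(j)}$. The definitions also give

$$S_n-Z_n^*=u_n+(\bar S_n-1)+R_n.\tag{8}$$

Let $\omega=\sqrt\delta+4\ell^2/\log^2\delta$ and $\varepsilon=\omega^{1/4}$. Both tend to zero with $\delta$, and $\delta\le\varepsilon<1$ for small $\delta$. Call time $n$ *regular* if

$$R_n\le\varepsilon,\qquad|\bar S_n-1|\le\varepsilon,\qquad\xi_j\le\varepsilon\ \text{ whenever }\nu_j\le n.$$

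At a regular time, every hypothesis other than the active one has value at most $\varepsilon$.

We write $o^*(1)$ for a quantity whose absolute value tends to zero on taking first $\limsup_{m\to\infty}$ and then $\delta\to0$, with all other parameters fixed.

**Proposition 3.** *If $\Delta\to0$, then the event $\mathcal R$ that all times are regular has $\mathbb P_0$-probability $1-o^*(1)$. Moreover,*

$$\mathbb E_0|\bar S_\infty-1|=o^*(1)\qquad\text{and}\qquad\mathbb E_0\sum_j\xi_jw(\xi_j)=o^*(1)$$

*for every bounded measurable $w\ge0$ with $w(0+)=0$.*

*Proof.* By (2) and (3), $\mathbb E_0\xi_j=z_j$ and

$$\mathbb E_0\sum_j\xi_j(\xi_j\wedge1)\le\omega.\tag{9}$$

It follows that $\mathbb P_0\{\max_j\xi_j>\varepsilon\}\le\omega/\varepsilon^2$. It also follows that

$$\mathbb E_0\sum_j\xi_jw(\xi_j)\le\sup_{0<x\le\varepsilon}w(x)+\|w\|_\infty\,\omega/\varepsilon.$$

Because $\mathbb E_0\xi_j=z_j$, each stopped martingale $Z^{(j)}_{n\wedge\nu_j}$ is uniformly integrable. For $j\ne k$, conditioning at $\nu=\nu_j\wedge\nu_k$ gives

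$$\mathbb E_0[(\xi_j\wedge1)(\xi_k\wedge1)]\le\mathbb E_0\big[(Z_\nu^{(j)}\wedge1)(Z_\nu^{(k)}\wedge1)\big]\le\mathbb E_0\big(Z_\nu^{(j)}Z_\nu^{(k)}\big)^{\lambda_{jk}}\le(z_jz_k)^{\lambda_{jk}}.$$

With (9), this shows that $\sum_j(\xi_j\wedge1)$ has mean at least $1-\omega$ and second moment at most $1+\Delta+\omega$. Since $\bar S_\infty=\sum_j\xi_j$,

$$\mathbb E_0|\bar S_\infty-1|\le\omega+\sqrt{3\omega+\Delta}.$$

Doob's inequality now gives $\mathbb P_0\{\sup_n|\bar S_n-1|>\varepsilon\}=o^*(1)$.

Finally, fix $\delta'<\delta$. By Proposition 2, with probability $1-o(1)$ each entrant has value at most $\delta'$ when its successor enters. From such a value, it later exceeds $\sqrt{\delta'}$ with conditional probability at most $\sqrt{\delta'}$. The expected number of entrants is at most $1/\delta$. Therefore

$$\limsup_m\mathbb P_0\big\{\sup_nR_n>\varepsilon\big\}\le\frac{\sqrt{\delta'}}\delta+\frac{\sqrt{\delta'}}{\delta\varepsilon}.$$

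Letting $\delta'\to0$ completes the proof. ∎

### 2.4. Structure of the optimal stopping rule

We now combine the one-dimensional solutions into an approximate value process. For $\eta\in(0,1)$, put $\hat u_j=u^{(j)}\vee\eta$ and

$$\Phi_n=K(u_n\vee\eta)^a+\sum_{j:\nu_j\le n}v\big(Z_n^{(j)},\hat u_j\big),\qquad G_n=\sum_j\sum_{\nu_j\le i<n}g\big(Z_i^{(j)},\hat u_j\big).$$

**Proposition 4.** *Assume* (A2) *and $\Delta\to0$. The following hold uniformly over stopping times $\tau$.*

(a) *$|\mathbb E_0[\Phi_\tau+G_\tau]-K|\le K\eta^a+o^*(1)$.*

(b) *For small $\delta$, $\Phi_\tau\ge Y_\tau$ on $\mathcal R$.*

(c) *For fixed $\eta$, the variables $\Phi_\tau$ are uniformly integrable as $m$, $\delta$, and $\tau$ vary.*

*Proof.* (a) For $n\ge\nu_j$, the process

$$v\big(Z_n^{(j)},\hat u_j\big)+\sum_{\nu_j\le i<n}g\big(Z_i^{(j)},\hat u_j\big)$$

is a martingale. Its first term is dominated by the integrable variable $\sup_n(Z_n^{(j)})^a$, and its second term is nondecreasing. Optional sampling therefore gives

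$$\mathbb E_0[\Phi_\tau+G_\tau]=\mathbb E_0\Big[K(u_\tau\vee\eta)^a+\sum_{j:\nu_j\le\tau}v(\xi_j,\hat u_j)\Big].$$

The function $\varphi(u)=aK(u\vee\eta)^{a-1}$ is bounded and Lipschitz. By Proposition 1(c), there is a bounded $w$ with $w(0+)=0$ such that

$$\Big|v(x,u\vee\eta)-\int_u^{u+x}\varphi(s)\,ds\Big|\le xw(x)\quad\text{for all }x>0,\ u\le1.$$

The intervals $[u^{(j)},u^{(j)}+\xi_j]$ with $\nu_j\le\tau$ tile $[u_\tau,1]$. By Proposition 3, $\mathbb E_0[\Phi_\tau+G_\tau]$ thus differs by $o^*(1)$ from the expectation of

$$K(u_\tau\vee\eta)^a+\int_{u_\tau}^1\varphi(s)\,ds=K+aK\eta^{a-1}(\eta-u_\tau)^+.$$

The bound $(\eta-u_\tau)^+\le\eta+|\bar S_\infty-1|$ proves (a).

(b) Proposition 1(a) gives $\Phi_n\ge(Z_n^*)^a$. At a regular time all other hypotheses have values at most $\varepsilon$, and $\varepsilon^a\le K\eta^a\le\Phi_n$ for small $\delta$. For $\tau=\infty$ we have $Y_\tau=0$.

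(c) For $\Lambda\ge1$, we have $\min\{x,x^a\}\le\Lambda^a(x\wedge1)+\Lambda^{a-1}x$. Hence, for a constant $c_\eta$,

$$\Phi_\tau\le K+c_\eta\Lambda^a\sum_j\big(Z_\tau^{(j)}\wedge1\big)+c_\eta\Lambda^{a-1}S_\tau.$$

The supermartingales $(Z^{(j)}Z^{(k)})^{\lambda_{jk}}$ show that the middle sum has second moment at most $2+\Delta$. The last term has mean at most $c_\eta\Lambda^{a-1}$, which is arbitrarily small. ∎

**Proposition 5.** *Assume* (A2) *and $\Delta\to0$.*

(a) *For every fixed $N$, $\mathbb E_0Y_\tau\le K\,\mathbb P_0\{\tau>N\}+o(1)$, uniformly in $\tau$.*

(b) *$\mathbb E_0Y_{\tau_A}\to K$.*

(c) *If a sequence of rules $(\tau,\mu)$ satisfies $\mathbb E_0Y_\tau\to K$, then*

$$\mathbb E_0\big[(Z_\tau^{(\mu)})^a;\ (\tau,\mu)\ne(\tau_A,\mu_A)\big]\to0.$$

*Proof.* (a) By (6), with probability $1-o(1)$ no hypothesis enters by time $N$. On the intersection of this event with $\mathcal R$, we have

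$$Y_\tau+K1_{\{\tau\le N\}}\le\Phi_\tau+\delta^a.$$

Take expectations, using (5) on the complement. Then apply Proposition 4(a) and let $m\to\infty$, $\delta\to0$, and $\eta\to0$ in that order.

(b) Fix $\eta\in(0,1)$ and $\gamma\in(0,1/2)$. Call time $n$ *ambiguous* if

$$u_n\ge\eta\qquad\text{and}\qquad(1-\gamma)Au_n\le Z_n^*\le(1+\gamma)Au_n.$$

An ambiguous time requires some entrant $j$ with $u^{(j)}\ge\eta$ to visit an interval that is known at $\nu_j$. This interval lies above $A\eta/2$ and has logarithmic length at most $3\gamma$. On $\{\xi_j\le\varepsilon\}$, (2) and Blackwell's theorem bound the conditional probability of such a visit by

$$\xi_j\,\frac2{A\eta}\Big(\frac{3\gamma}\kappa+o^*(1)\Big).$$

Let $\mathcal E$ be the event that all times are regular and none is ambiguous. Summing over $j$ gives

$$\mathbb P_0(\mathcal E^c)\le\frac{6\gamma}{A\kappa\eta}+o^*(1).\tag{10}$$

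Let $\sigma$ be the first time that is irregular, is ambiguous, or has $u_n<\eta$. Take $\delta$ so small that $2\varepsilon<\gamma\eta$ and $2\varepsilon<A\eta/(1+A)$. For $n<\sigma$, identity (8) places $S_n-Z_n^*$ between $(1-\gamma)u_n$ and $(1+\gamma)u_n$. In particular $S_n\ge\eta/2$, so only the active hypothesis can meet the stopping criterion of $\tau_A$. Consequently, for $n<\sigma$,

$$Z_n^*>(1+\gamma)Au_n\ \text{ if the criterion is met},\qquad Z_n^*<(1-\gamma)Au_n\ \text{ otherwise}.\tag{11}$$

On $\mathcal E$ we have $u_\infty=1-\bar S_\infty<\eta$. Hence $\sigma$ is finite on $\mathcal E$ and is the entry time at which $u_n$ falls below $\eta$. It follows that

$$Z_\sigma^*\le\varepsilon\quad\text{and}\quad S_\sigma\le\eta+3\varepsilon\le2\eta\qquad\text{on }\mathcal E.\tag{12}$$

Put $\tau'=\tau_A\wedge\sigma$. Before $\tau'$, the active hypothesis is below $Au_n$ and the others are below $A\eta$. Thus $G_{\tau'}=0$ identically, by Proposition 1(b).

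On $\mathcal E$, the inactive entrants contribute at most $c_\eta\varepsilon$ to $\Phi_{\tau'}$. If $\tau_A<\sigma$, then the remaining terms of $\Phi_{\tau'}$ add up to $(Z^*_{\tau_A})^a$, by (11) and Proposition 1(a). If $\tau'=\sigma$, then they add up to at most $K\eta^a+c_\eta\varepsilon$, by (12). In either case,

$$\Phi_{\tau'}\le Y_{\tau_A}+K\eta^a+2c_\eta\varepsilon\qquad\text{on }\mathcal E.$$

Proposition 4(a) now yields

$$\mathbb E_0Y_{\tau_A}\ge K-2K\eta^a-\mathbb E_0[\Phi_{\tau'};\mathcal E^c]-o^*(1).$$

Let $m\to\infty$, $\delta\to0$, $\gamma\to0$, and $\eta\to0$ in that order, using (10) and Proposition 4(c). Together with (a), this proves (b).

(c) Keep $\eta$, $\gamma$, $\mathcal E$, and $\sigma$ as above, but construct $\Phi$ and $G$ with a smaller parameter $\eta_0<\eta$. On $\mathcal R$, the slack $\Phi_\tau+G_\tau-Y_\tau$ is nonnegative. By Proposition 4(a), (5), and the hypothesis, its expectation over $\mathcal R$ is at most $K\eta_0^a+o^*(1)$.

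Consider the event $\mathcal D=\mathcal E\cap\{\tau\ne\tau_A,\ \tau\wedge\tau_A<\sigma\}$. If $\tau<\tau_A$ on this event, then (11) shows that the slack is at least

$$\min\big\{Ku^a+v(x,u)-x^a:\ \eta\le u\le1,\ 0\le x\le(1-\gamma)Au\big\}-\varepsilon^a.$$

The minimum is positive by Proposition 1(a) and compactness. If $\tau>\tau_A$, then (11) and Proposition 1(b) give $G_\tau\ge c_\gamma\eta^a$. For small $\delta$, the slack on $\mathcal D$ therefore exceeds a positive constant that does not depend on $\eta_0$. Since $\eta_0$ is arbitrary, $\mathbb P_0(\mathcal D)=o^*(1)$.

On $\mathcal E\setminus\mathcal D$, the two rules can differ in only two ways. One is $\tau\ge\sigma$, which contributes at most $(2\eta)^a$ by (12), because $S^a$ is a supermartingale. The other is $\tau=\tau_A<\sigma$ with $\mu\ne\mu_A$, which contributes at most $\varepsilon^a$. By (5) and (10), the expectation in (c) has upper limit at most

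$$\Big(\frac{6\gamma}{A\kappa\eta}\Big)^{1-a}+(2\eta)^a.$$

Let $\gamma\to0$ and then $\eta\to0$. ∎

## 3. Testing many hypotheses: Reward-rate maximization

We now include the duration of a trial, which a subject might try to shorten by abandoning some trials early. We show that

- early abandonment gains nothing in the limit, so the power rule maximizes the reward rate (section 3.1);
- optimal choices and decision times obey explicit laws, while confidence thresholds can lose almost all of the reward rate (section 3.2);
- under a stronger correlation condition, with equal priors and rewards, a form of Hick's law holds for finite $m$ (section 3.3).

### 3.1. The maximum reward rate and the optimal rule

Call a sequence of rules *asymptotically optimal* if $V(\tau,\mu)/V\to1$. This includes the exactly optimal rules of [10]. The *share of reward* earned on an event is the expected reward on that event divided by the total expected reward.

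**Theorem 6.** *Fix $p$ and $T_0$, assume* (A1)–(A3)*, and define $A$ and $K$ by* (4)*. As $m\to\infty$, the following hold.*

(a) *$V\sim Kp\beta^{T_0}\|r\pi\|_\theta$.*

(b) *The power rule $(\tau_A,\mu_A)$ is asymptotically optimal.*

(c) *Every asymptotically optimal sequence $(\tau,\mu)$ earns a share $1-o(1)$ of its reward on the event $\{\tau=\tau_A,\ \mu=\mu_A\}$.*

*Proof.* The denominator in (1) is at most one. Proposition 5(b) therefore gives

$$V(\tau_A,\mu_A)\ge(K-o(1))\,p\beta^{T_0}\|r\pi\|_\theta.$$

For the upper bound, fix $N\ge1$. For a constant $c_N$,

$$\mathbb E_0(W_N-1)^2=\sum_{j,k}\pi_j\pi_k\Big[\big(1+\mathrm{Cov}_0(L_1^{(j)},L_1^{(k)})\big)^N-1\Big]\le c_N\Delta'\to0.$$

Thus $\mathbb P$ and $\mathbb P_0$ are asymptotically equal in total variation on $\mathcal F_N$. Put $\alpha=\mathbb P_0\{\tau\le N\}$. Uniformly over rules, Proposition 5(a) and this observation give

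$$\begin{aligned}\mathbb E_0\big(Z_\tau^{(\mu)}\big)^a&\le K(1-\alpha)+o(1),\\ 1-\beta^{T_0}\mathbb E\beta^\tau&\ge(1-\beta^{T_0})\alpha+(1-\beta^N)(1-\alpha)-o(1).\end{aligned}\tag{13}$$

The fraction in (1) is hence at most $K/(1-\beta^N)+o(1)$. Letting $N\to\infty$ proves (a) and (b).

If the fraction tends to $K$, then (13) forces $(1-\beta^{T_0})\alpha\le\beta^N+o(1)$ for every $N$. The denominator then tends to one, so $\mathbb E_0(Z_\tau^{(\mu)})^a\to K$. By Proposition 5(a), $\mathbb E_0Y_\tau\to K$ as well. The event in (c) belongs to $\mathcal F_\tau$, so the change of measure behind (1) applies to it. Proposition 5(c) completes the proof. ∎

For unit rewards, $\|\pi\|_\theta=\exp\{-(1-a)H_\theta(\pi)\}$, where $H_\theta$ is the Rényi entropy of order $\theta$. In that case the prior affects the asymptotic reward rate only through this entropy.

### 3.2. Choices, decision times, and confidence thresholds

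The next result describes observable behavior without reference to the subject's internal state.

**Corollary 7.** *Under the assumptions of Theorem 6, let $(\tau,\mu)$ be asymptotically optimal.*

(a) *For any sets $B\subseteq\{1,\ldots,m\}$, the share of reward earned on $\{M\in B\}$ is $\sum_{j\in B}z_j+o(1)$.*

(b) *For every $\gamma>0$, a share $1-o(1)$ of the reward is earned on $\{|\kappa\tau/\log(1/z_\mu)-1|\le\gamma\}$.*

*Proof.* (a) Multiply $r_j$ by $1+t$ for $j\in B$, where $|t|\le1/2$ is fixed. Each product $y=z_jz_k$ is then multiplied by a factor $c$ in a fixed compact subset of $(0,\infty)$. We have

$$(cy)^\lambda-cy=c^\lambda(y^\lambda-y)+(c^\lambda-c)y.$$

Here $|c^\lambda-c|=O(1-\lambda)$, and $(1-\lambda)y\le y^\lambda-y$ for $y\le1/e$. Thus (A3) holds for the modified rewards.

Let $s$ be the share in question and $z=\sum_{j\in B}z_j$. Under the modified rewards, the same rule has rate $(1+ts)V(\tau,\mu)$. Theorem 6(a) gives

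$$1+ts\le\big(1+((1+t)^\theta-1)z\big)^a+o(1)=1+tz+O(t^2)+o(1).$$

Letting $m\to\infty$, and then $t\to0$ from both sides, proves (a).

(b) Call $n$ atypical for $j$ if $|\kappa n/\log(1/z_j)-1|>\gamma$. By the strong law, the $\mathbb Q$-probability that $Z^{(j)}$ visits $[\delta,\Lambda]$ at an atypical time tends to zero, uniformly in $j$. Apply (2) at the first such visit and sum over $j$. Since $\mathbb P_0\{\sup_nS_n>\Lambda\}\le1/\Lambda$, we obtain, for every $\delta>0$,

$$\mathbb P_0\big\{Z_n^{(j)}>\delta\text{ for some }j\text{ and some }n\text{ atypical for }j\big\}\to0.\tag{14}$$

Now use (5) and $\mathbb E_0(Z_\tau^{(\mu)})^a\to K$. ∎

A deadline is often modeled by lowering the confidence threshold over time. With many alternatives, no such schedule comes close to the optimum.

**Proposition 8.** *Fix $p$ and $T_0$, and assume* (A1) *and* (A2)*. Suppose that the $L_1^{(j)}$ are pairwise independent under $\mathbb P_0$, that $\pi_j=1/m$, and that $r_j=1$. Let $(b_n)$ be any nonincreasing sequence in $[0,\infty)$, possibly depending on $m$. If*

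$$\tau=\inf\{n:\ \max_j\Pi_n^{(j)}\ge b_n\}\qquad\text{or}\qquad\tau=\inf\{n:\ \max_jL_n^{(j)}\ge b_n\},$$

*then $V(\tau,\mu)/V\to0$ for every terminal decision $\mu$.*

A constant sequence gives the MSPRT or a race to a fixed bound. A posterior threshold that drops from $2$ to $0$ gives a fixed-sample test.

*Proof.* Condition (A3) holds. By (1), (5), and Theorem 6(a), it suffices to prove that $\mathbb P_0\{Y_\tau>\delta\}\to0$ for every $\delta\in(0,1)$.

The first rule stops when $Y_n\ge y_nW_n$, where $y_n=m^{1-a}\beta^nb_n$. The second has the same form, with $y_n=m^{-a}\beta^nb_n$ and $W_n$ replaced by one. In both cases $y_{n+1}\le\beta y_n$.

We first control $W$. Let $\psi(t)=\log\mathbb E_0L^t$ and $I=\psi'(1)$. The function $t\psi'(t)-\psi(t)$ is strictly increasing, and it equals $I$ at $1$ and $\kappa$ at $\theta$. We can therefore choose $\gamma>0$ and $s$ with $(1+\gamma)I/\kappa<s<1$. Put $n^*=\lfloor(1+\gamma)\kappa^{-1}\log m\rfloor$.

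The law of large numbers under $f_j$ gives $\mathbb E_0[L_{n^*}^{(j)};\ L_{n^*}^{(j)}>m^s]\to0$. After truncation at $m^s$, the average of the $L^{(j)}_{n^*}$ has variance at most $m^{s-1}$. Hence $\mathbb E_0|W_{n^*}-1|\to0$. By Doob's inequality, with probability $1-o(1)$ we have $1/2\le W_n\le2$ for all $n\le n^*$. Also, (14) gives $\mathbb P_0\{\tau>n^*,\ Y_\tau>\delta\}\to0$.

Fix $\Lambda>2/\delta$. Let $n_1$ be the first time with $y_n\le2\Lambda$, and let $n_2$ be the first time with $y_n\le1/\Lambda$. These times are deterministic, and $n_2-n_1$ is bounded in $m$. On the event that $\tau\le n^*$ and the bounds on $W$ hold, there are three ways to have $Y_\tau>\delta$.

- If $\tau<n_1$, then $Y_\tau>\Lambda$. This has probability at most $\Lambda^{-\theta}$.
- The case $n_1\le\tau\le n_2$ has probability $o(1)$, by (6).
- If $\tau>n_2$, then all the martingales stay below $x=(2/\Lambda)^\theta$ from time $n_2$ to time $\tau-1$. One of them must exceed $\delta^\theta$ at its first passage over $x$ after $n_2$. By (2), (3), and $\mathbb E_0S_{n_2}=1$, this has probability at most $\delta^{-\theta}\ell^2/\log^2(\delta^\theta/x)$.

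Let $m\to\infty$ and then $\Lambda\to\infty$. ∎

### 3.3. Finitely many hypotheses and long deadlines

A subject who always registers a correct answer after $x$ periods, for unit reward, earns at rate

$$h(x)=\frac p{\beta^{-x}-1}.$$

We use this formula for all $x>0$ and put $h(x)=\infty$ for $x\le0$. Let

$$D=\frac{\log\mathbb E_0L^\theta}{\theta-1}$$

be the Rényi divergence of order $\theta$ of $f_j$ from $f_0$. The definition of $\theta$ gives $\log(1/\beta)=(1-a)D$.

**Proposition 9.** *Assume* (A1)*, $\pi_j=1/m$, $r_j=1$, and $\lambda_{jk}=1$ for all $j\ne k$. For every $m\ge2$ and $b>0$,*

$$\Big(\frac b{1+b}\Big)^a\,h\Big(T_0+\frac{\log m+\log(1+b)+2+4\ell}D\Big)\le V(\tau_b,\mu_b)\le V\le h\Big(T_0+\frac{\log m+\log(1-e^{-DT_0})}D\Big).$$

*Proof.* For any rule, put

$$\rho=m^{a-1}\mathbb E_0\big(Z_\tau^{(\mu)}\big)^a,\qquad \bar\rho=\mathbb E\beta^\tau=m^{a-1}\mathbb E_0\sum_j\big(Z_\tau^{(j)}\big)^a.$$

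Its reward rate is $p\beta^{T_0}\rho/(1-\beta^{T_0}\bar\rho)$.

(a) *Upper bound.* Let $t=e^{-DT_0}$, so that $t^{1-a}=\beta^{T_0}$. Take $c_\mu=1-t$ and $c_j=t/m$ for $j\ne\mu$. These weights sum to at most one, so Hölder's inequality gives $\sum_jc_j^{1-a}(Z_\tau^{(j)})^a\le S_\tau^a$. Taking expectations and using $\mathbb E_0S_\tau^a\le1$, we get

$$\big[(m(1-t))^{1-a}-\beta^{T_0}\big]\rho\le1-\beta^{T_0}\bar\rho.$$

This is the upper bound.

(b) *Lower bound.* Let $\mathbb P^*$ first draw an index $J$ with probabilities $z_j$, and then draw observations with density $(\beta f_J/f_0)^\theta f_0$. Its density with respect to $\mathbb P_0$ on $\mathcal F_n$ is $S_n$.

Given $J$, the walk $Z^{(J)}$ has law $\mathbb Q$ and tends to infinity. Since $\lambda_{jk}=1$, the process $O_n=S_n-Z_n^{(J)}$ is a nonnegative supermartingale with $O_0\le1$. Hence $\tau_b<\infty$ a.s. under $\mathbb P^*$.

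Fix $x\ge1$. On $\{\sup_nO_n\le x\}$, the rule stops no later than the first passage of $Z^{(J)}$ over $bx$. Thus $S_{\tau_b}\le(1+b)xe^\chi$ on this event, where $\chi$ is the overshoot at that level. If $Z^{(J)}$ starts above the level, the inequality holds with $\chi=0$. Taking $x=e^{y/2}$ and using (3), we find for $y>0$ that

$$\mathbb P^*\Big\{\log\frac{S_{\tau_b}}{1+b}>y\Big\}\le e^{-y/2}+\min\{1,\ 4\ell^2/y^2\}.$$

Integration gives $\mathbb E^*\log S_{\tau_b}\le\log(1+b)+2+4\ell$. By Jensen's inequality,

$$\mathbb E_0S_{\tau_b}^a=\mathbb E^*S_{\tau_b}^{a-1}\ge\big((1+b)e^{2+4\ell}\big)^{a-1}.$$

For the power rule, $\rho\ge(b/(1+b))^am^{a-1}\mathbb E_0S_{\tau_b}^a$ and $\bar\rho\ge m^{a-1}\mathbb E_0S_{\tau_b}^a$. Substituting these into the reward rate completes the proof. ∎

**Corollary 10.** *Assume* (A1)*, pairwise independence of the $L_1^{(j)}$ under $\mathbb P_0$, $\pi_j=1/m$, and $r_j=1$. Fix $T_0$.*

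(a) *If $p$ is fixed and* (A2) *holds, then $V\sim K\,h(T_0+D^{-1}\log m)$.*

(b) *If $p=p_m\to0$ at any rate, then $V\sim h(T_0+D^{-1}\log m)$. The power rule with $b=\min\{1/p,\ \log m\}$ is then asymptotically optimal.*

*Proof.* Part (a) restates Theorem 6(a).

In (b), $\theta\to1$, both $D$ and $\kappa$ tend to $I=\mathbb E_0[L\log L]>0$, and $\ell$ stays bounded. Write the two arguments of $h$ in Proposition 9 as $x$ and $x+d$. Then $x\sim I^{-1}\log m$ and $d=O(\log(1+b))$, so $d/x\to0$ and $pd\to0$. Concavity of $1-\beta^x$ gives

$$\frac{h(x+d)}{h(x)}\ge\beta^d\,\frac x{x+d}\to1.$$

Since $b\to\infty$, the two bounds are asymptotically equal. ∎

When $p\log m\to0$, part (b) reduces to the familiar $V\sim I/\log m$. Under a tighter deadline, the Rényi divergence $D$ replaces the Kullback–Leibler divergence $I$.

## 4. Examples

*Independent channels.* Let each observation consist of $m$ independent coordinates. Coordinate $M$ carries a signal and the others carry noise, and $f_0$ is the density of pure noise. The likelihood ratios are then independent under $\mathbb P_0$. For Poisson counts with signal mean $\phi_1$ and noise mean $\phi_0\in(0,\phi_1)$, condition (A1) holds for every $p$. Condition (A2) holds whenever

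$$\frac{\phi_1-\phi_0+\log(1/\beta)}{\log(\phi_1/\phi_0)}$$

is irrational. Theorem 6 then applies to all priors and rewards with $\max_j\pi_j\to0$ and $\max_jz_j\to0$.

*Overlapping Gaussian templates.* Let $f_0$ be the standard normal density in any dimension. Let $f_j$ be its translate by $se_j$, where $s>0$ is fixed and the $e_j$ are unit vectors with inner products $\varrho_{jk}$. Conditions (A1) and (A2) hold, and

$$\theta=1+\frac{2\log(1/\beta)}{s^2},\qquad D=\frac{\theta s^2}2,\qquad\kappa=\frac{\theta^2s^2}2,\qquad\lambda_{jk}=\frac1{1+\varrho_{jk}^+}.$$

For equal priors and rewards,

$$\Delta=\frac1m+\frac1{m^2}\sum_{j\ne k}\Big(m^{2\varrho_{jk}^+/(1+\varrho_{jk}^+)}-1\Big).$$

The covariances in $\Delta'$ equal $e^{s^2\varrho_{jk}}-1$, so $\Delta'=O(\Delta)$.

Suppose, as when locating a target of known shape, that $\varrho_{jk}=\varrho(|j-k|)$ with $\sup_{k\ge1}\varrho(k)<1$. Then (A3) follows from Berman's condition $\varrho(k)\log k\to0$. To see this, split the sum at $|j-k|=m^c$ for a small fixed $c>0$. The near pairs contribute at most a constant times a negative power of $m$, and the summands of the far pairs tend to zero uniformly.

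Some restriction on overlap is necessary. Suppose that $e_j=\sqrt\varrho\,e_0'+\sqrt{1-\varrho}\,e_j'$ for orthonormal vectors $e_0',\ldots,e_m'$ and a fixed $\varrho\in(0,1)$. Recentering $f_0$ at $s\sqrt\varrho\,e_0'$ gives independent likelihood ratios with amplitude $s\sqrt{1-\varrho}$. Theorem 6 applies to this reference density, with a larger $\theta$. The formula computed from the original $f_0$, for which (A3) fails, is wrong by a power of $m$.

*Weak evidence per observation.* In the Gaussian model, let $s\to0$ and $p\to0$ with $\theta$ fixed, after taking $m\to\infty$. Then $\ell\to0$. By (2) and (3), $y\,\mathbb P_0\{U>y\}=\mathbb E_{\mathbb Q}e^{-\chi}\in[e^{-\ell},1]$ for $y\ge1$. Hence $C\to1$ and $\mathbb E_0U^a\to1/(1-a)$, so

$$A\to\frac\theta{\theta-1},\qquad K\to\Big(1-\frac1\theta\Big)^{1-1/\theta}.$$

In this limit the power rule stops as soon as

$$\max_j\frac{(r_j\Pi_n^{(j)})^\theta}{\sum_k(r_k\Pi_n^{(k)})^\theta}\ \ge\ \frac\theta{2\theta-1}.$$

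For instance, if the deadline rate $\log(1/\beta)$ equals the information rate $s^2/2$, then $\theta=2$ and $K\to1/\sqrt2$. With equal rewards, the subject squares her posterior probabilities and answers when one square makes up two thirds of their sum.
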